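\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Temporal Configuration Model:\\ Optimal Rates and Efficient Inference for Edge Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately mean edge persistence can be estimated in the temporal configuration model of Le, Hambridge and Onnela. For heterogeneous edge-level probabilities, we give an estimator that attains the optimal rate for every observation length and every time window. On sparse networks with windows shorter in order than the number of edges, it is asymptotically normal, and it is efficient unless the persistence distribution is purely atomic. It reduces the variance of the existing estimator by a renewal function that can grow linearly in the window length. We also recover an unknown window, find the optimal rate for node-level probabilities, and give a version of the estimator that needs only network snapshots.
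\end{abstract}

\section{Introduction}

Contact networks change while they are being observed, and the duration of their ties affects anything that spreads over them \cite{holme}. Durations are difficult to learn when ties differ from one another. Fragile ties disappear first, so the ties present at a late time are not typical of the population. It is therefore unclear how much a long record adds to a short one.

Le, Hambridge and Onnela \cite{le} posed this question for the temporal configuration model (TCM). At each of $T$ steps, every one of the $M$ edges of a network on $N$ nodes survives with a latent probability, and the broken edges are rewired. The probabilities come from a distribution $W$ and are redrawn every $T_0$ steps. The estimator $\bar Z$ of \cite{le} averages the survival fractions at the first step of each of the $m=\lfloor T/T_0\rfloor$ windows. Theorem 2.4 of that paper gives it the rate $M^{-1/2}m^{-1/2+\delta}$ for estimating $\mu=\E W$, provided that $T_0$ is known and $T=o(M)$. Theorems 2.2 and 2.6 there are the counterparts for constant and for node-level probabilities. When the probabilities are never redrawn, only one step is used and the rate stays at $M^{-1/2}$. No lower bounds are given, and estimation of $T_0$ is left open.

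We know of no later improvement of these theorems. A homogeneous model with similar rewiring was studied by Avena et al.\ \cite{avena} in connection with random walks. Inference for other dynamic networks has been developed from likelihoods \cite{zhang,chang}, from edge counts \cite{hazra}, and through decorated graphons \cite{dufour}. In those inferential models, node pairs are updated independently given the past or given latent variables. In the TCM they compete for stubs, and the latent probabilities influence which pairs are ever seen. Mixtures of geometric lifetimes are classical in demography, where the first cycle of a cohort is used to estimate mean fecundability \cite{sheps,weinberg}. Efficiency for independent samples from a mixture was established by Tierney and Lambert \cite{tierney}.

We extend the first-step idea of \cite{le} by using the first trial of every node pair, whenever in the window that pair appears. Put $\ell(t)=\sum_{j<t}\E W^j$. For sparse degree sequences and nondegenerate $W$, we show that the optimal rate is
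\begin{equation}\label{rate}
r_N=\sqrt{\frac{\ell(T_0)}{MT}}+\frac{1}{N\sqrt m}
\end{equation}
whenever $T_0=O(M)$ or $\E(1-W)^{-1}<\infty$, with no restriction on $T$. In the remaining cases our estimator still has the optimal rate, although we do not evaluate that rate. For $T_0=o(M)$ we obtain a normal limit and a lower bound with the same constant. For example, if the probabilities are never redrawn, $T=o(M)$ and $\E(1-W)^{-1}<\infty$, the rate improves from $M^{-1/2}$ to $(MT)^{-1/2}$. Section 3 estimates $T_0$, and Section 4 treats data in which a broken and immediately restored edge looks like a surviving one.

\section{Temporal Network Model}
\subsection{Model Specification}

Node $i$ has $d_i\ge1$ stubs, and $M=\frac12\sum_i d_i$; this is $X_0$ in \cite{le}. A \emph{dyad} is an unordered pair $ij$ of nodes, with $i=j$ allowed. The graph $G_0$ comes from a uniform matching of all stubs. At step $t=1,\dots,T$, each edge of $G_{t-1}$ on a dyad $ij$ undergoes an independent trial and survives with probability $p_{ij}$. The set $F_t$ of stubs of the failed edges is then matched uniformly, which gives $G_t$. We retain loops and multiple edges, so every $G_t$ has exactly $M$ edges.

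The steps are divided into consecutive windows of length $T_0\le T$, the last of which may be shorter. Denote their lengths by $h_1,h_2,\dots$. The probabilities are drawn independently for each window, and $T_0=T$ means that they are never redrawn. There are three models \cite{le}. In Model 1, all $p_{ij}$ equal a constant. In Model 2, the $p_{ij}$ are independent with law $W$. In Model 3, $p_{ij}=p_ip_j$, where the $p_i$ are independent with law $W$. We regard Model 1 as Model 2 with a degenerate $W$ and $T_0=1$. Until Section 4 the data are the graphs and the trial outcomes, as in the theorems of \cite{le}.

We also write $W$ for a variable with law $W$. Let $\mu_j=\E W^j$, $\mu=\mu_1\in(0,1)$ and $\sigma^2=\mu_2-\mu^2$. Limits are taken as $N\to\infty$ with $W$ fixed, while $T$ and $T_0$ may depend on $N$. Our sparsity condition is
\begin{equation}\label{D}
\rho(D):=\sup_N\frac1{2M}\sum_i d_i\one\{d_i>D\}\longrightarrow0\qquad\text{as }D\to\infty. \tag{D}
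\end{equation}
It holds almost surely for i.i.d.\ degrees with finite mean, and it implies $M\asymp N$ and $\max_i d_i=o(M)$. Given $D$, a node is \emph{light} if its degree is at most $D$. An edge or dyad is light if both of its ends are, and \emph{heavy} otherwise. Each $G_t$ has at most $2M\rho(D)$ heavy edges.

\subsection{Inference}

\textbf{Models 1 and 2:} A \emph{spell} is the run of trials that one edge undergoes within one window. It starts at the first step of the window or at the step after the edge is formed, and ends with a failure or with the window. The earliest spell of a dyad in a window is \emph{primary}, ties being broken by a fixed ordering of the stubs. All other spells are \emph{secondary}. Let $n$ be the total number of primary spells. Our estimator is
\[
\hat\mu=\frac{\text{number of primary spells whose first trial is a success}}{n}.
\]
Let $(P,L)$ denote a pair with $P\sim W$ and $\PP(L>j\mid P)=P^j$ for $j\ge0$. Thus $L\in\{1,2,\dots,\infty\}$ and $\PP(L>j)=\mu_j$.

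\begin{lemma}\label{stack}
The process can be constructed from independent copies $(P_k,L_k)$ of $(P,L)$ and independent auxiliary variables whose law is free of $W$, in such a way that $\hat\mu=n^{-1}\sum_{k\le n}\one\{L_k>1\}$. The event $\{n\le k\}$, and the data on that event, depend only on the first $k$ pairs and the auxiliary variables.
\end{lemma}

\noindent\textit{Proof:} The probability assigned to a dyad in a window has no effect before its primary spell starts, so it may be drawn at that moment. Order the primary spells by starting time and then by dyad. Give the dyad of the $k$th one the probability $P_k$, and let that spell fail at its $L_k$th trial unless the window ends first. Use auxiliary uniform variables for all matchings and secondary trials. $\hfill\square$

\medskip
We may equally draw the pairs from several independent lists, provided that the list is chosen before the pair is seen. The next result shows that $n$ governs the accuracy of every estimator. We call a rate $r'_N\to0$ \emph{attainable} if some estimator of the mean has error $O_p(r'_N)$ uniformly over the laws $\{1+\theta(p-\mu)\}W(dp)$, for $\theta$ in a neighborhood of zero.

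\begin{theorem}\label{universal}
Let the degrees, $T$ and $T_0$ be arbitrary, and let $k,x>0$. Then
\begin{equation}\label{upper}
\PP(|\hat\mu-\mu|\ge x)\le \PP(n<k)+2\exp(-2kx^2).
\end{equation}
If $x\le\sigma^2/2$, the law $W'(dp)=\{1+2x\sigma^{-2}(p-\mu)\}W(dp)$ has mean $\mu'=\mu+2x$, and every estimator $\tilde\mu$ satisfies
\begin{equation}\label{lower}
\PP_W(|\tilde\mu-\mu|\ge x)+\PP_{W'}(|\tilde\mu-\mu'|\ge x)\ge\PP_W(n\le k)-x\sqrt{2k}/\sigma .
\end{equation}
Consequently, if $\sigma>0$ and $r'_N$ is attainable, then $n^{-1/2}=O_p(r'_N)$ and $\hat\mu-\mu=O_p(r'_N)$ under $W$.
\end{theorem}

\noindent\textit{Proof:} Put $S_j=\sum_{i\le j}(\one\{L_i>1\}-\mu)$. By Hoeffding's lemma, $\exp(\pm4xS_j-2x^2j)$ are supermartingales. If $|S_j|\ge xj$ for some $j\ge k$, one of them reaches $\exp(2kx^2)$. The maximal inequality gives \eqref{upper}.

The chi-squared divergence of $W'$ from $W$ is $4x^2/\sigma^2$. By Pinsker's inequality, the two laws of the first $\lfloor k\rfloor$ pairs are within $x\sqrt{2k}/\sigma$ in total variation. By Lemma \ref{stack}, the two probabilities of $\{n\le k,\ |\tilde\mu-\mu|<x\}$ differ by at most this amount. On that event $|\tilde\mu-\mu'|>x$, which proves \eqref{lower}.

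Finally, fix $\eps>0$. For a large constant $A$ and $x=Ar'_N$, the left side of \eqref{lower} is eventually at most $2\eps$. Taking $k=\eps^2\sigma^2/(2x^2)$ gives $\PP(n\le k)\le3\eps$. Hence $n^{-1/2}=O_p(r'_N)$, and \eqref{upper} applies. $\hfill\square$

\medskip
To evaluate $n$, define
\[
J(t)=\min\{k\ge0:L_1+\dots+L_k\ge t\},\qquad U(t)=\E J(t)=\sum_{j<t}u_j,
\]
where $u_j$ is the probability that $j$ is a partial sum of the $L_k$, with $u_0=1$. Conditioning on the last partial sum not exceeding $t$ gives the recursion $\sum_{j=0}^t u_j\mu_{t-j}=1$. We need three standard renewal facts, the first of which is due to Erickson \cite{erickson}.

\begin{lemma}\label{renewal}
For $t\ge1$ we have $t/\ell(t)\le U(t)\le2t/\ell(t)$ and $\E J(t)^2\le2U(t)^2$, and $U(t)/t$ is nonincreasing.
\end{lemma}

\noindent\textit{Proof:} The sum $\sum_{k\le J(t)}\min(L_k,t)$ lies in $[t,2t]$ and has mean $U(t)\ell(t)$ by Wald's identity. Next, $\E J(t)^2\le2\sum_{i\le j<t}u_iu_{j-i}\le2U(t)^2$. The recursion says that $(1-z)\sum u_jz^j=1/\sum\mu_jz^j$. Kaluza's theorem \cite{kaluza} states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. Moments are log-convex, so $u_j$ is nonincreasing, and hence so is $U(t)/t$. $\hfill\square$

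\medskip
If every new edge received a new probability, a window of length $h$ would contain $MU(h)$ primary spells on average. The difficulty is that dyads recur. When lifetimes have a heavy tail, a small group of free stubs may be rematched among themselves many times. The following lemma controls this for every $W$.

\begin{lemma}\label{count}
Let $n(h)$ count the primary spells starting in the first $h$ steps of a given window. For $D\ge1$ put
\[
\delta=2\rho(D)+6D\sqrt{\frac hM}+\min\left\{\frac{3D^2T_0}{(1-\mu)M},\ \frac{\ell(h)}h\right\}.
\]
Then $\E n(h)\le MU(h)$ and $\E|n(h)-MU(h)|\le(M^{-1/2}+3\delta^{1/3})MU(h)$.
\end{lemma}

\noindent\textit{Proof:} We proceed in four steps.

\emph{Step 1: comparison with independent renewal processes.} Place the edges in $M$ slots, and let new edges fill vacated slots by a fixed rule. Give each slot $s$ its own list of pairs for this window, with counting function $J_s$. During the first $h$ steps, suppose that slot $s$ starts $n_s$ primary spells and spends $B_s$ steps in secondary spells. Its first $n_s-1$ lifetimes sum to less than $h$, and its first $n_s$ lifetimes sum to at least $h-B_s$. Therefore
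\begin{equation}\label{sandwich}
J_s(h-B_s)\le n_s\le J_s(h).
\end{equation}
This proves the first claim, and the second when $\delta\ge1$. Assume from now on that $\delta<1$.

\emph{Step 2: multiple edges.} Consider a uniform matching of $f$ free stubs. The expected number of pairs of new edges sharing a light dyad is zero for $f<4$, and otherwise is at most
\begin{equation}\label{parallel}
\frac{f^2D^2}{4(f-1)(f-3)}\le2D^2.
\end{equation}
Each free stub has at most $D^2$ partners that would put it on a light dyad carrying a surviving edge. So the expected number of new edges on such dyads is at most $fD^2/\{2(f-1)\}\le D^2$.

Define the \emph{surplus} of a graph as the number of light edges minus the number of occupied light dyads. A rematching raises it by at most $3D^2$ in expectation, and trials never raise it. The trials at the first step of a window multiply its expectation by at most $\mu$, because $\E(\mathrm{Bin}(j,p)-1)_+\le(j-1)p$ for $j\ge1$ and the probabilities are newly drawn. The expected surplus $y_k$ at the start of window $k$ thus satisfies $y_1\le2D^2$ and $y_{k+1}\le\mu y_k+3D^2T_0$. Hence
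\begin{equation}\label{surplus}
y_k\le 3D^2T_0/(1-\mu)\qquad\text{for all }k.
\end{equation}

\emph{Step 3: time in secondary spells.} We show that $\E\sum_sB_s\le\delta Mh$. Number the steps from the start of the window, and define the \emph{exposure} of stub $a$ by
\[
R_a(t)=\sum_{j\le t:\ a\in F_j}\frac1{|F_j|-1}.
\]
Each step adds at most $2$ to the total exposure. For any $\eps>0$, at most $2h/\eps$ stubs therefore have $R_a(h)>\eps$. Call these stubs \emph{saturated}. Every secondary spell is of at least one of the following kinds.
\begin{enumerate}
\item[(i)] It is heavy. Such spells take at most $2\rho(D)Mh$ steps in total.
\item[(ii)] It is light and starts at the first step of the window. The expected total time is at most $y_kh$. It is also at most $M\ell(h)$, since the starting graph is independent of the new probabilities.
\item[(iii)] It is light and is formed in the same rematching as the primary spell of its dyad, within the window. By \eqref{parallel}, the expected total time is at most $2D^2h^2$.
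\item[(iv)] It uses a saturated stub. Such spells take at most $2h^2/\eps$ steps.
\item[(v)] It is light, is formed later than the primary spell of its dyad, and uses no saturated stub.
\end{enumerate}
For (v), condition on all the latent probabilities and on the history up to the first appearance of a light dyad $e$ in the window. Let $\{a,b\}$ be one of the at most $D^2$ stub pairs of $e$. The value $R_a(t)$ is known before the rematching at step $t$, which joins $a$ to $b$ with probability $\one\{a,b\in F_t\}/(|F_t|-1)$. The expected number of later steps at which they are joined while $R_a(t)\le\eps$ is therefore at most $\eps$. Thus $e$ has at most $D^2\eps$ spells of kind (v) in conditional expectation. Given its formation, each takes at most $\sum_{j<h}p_e^j$ of the $h$ steps in expectation. Whether $e$ starts a primary spell in these steps is independent of $p_e$. By Lemma \ref{renewal}, the expected total time of kind (v) is at most
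\[
D^2\eps\,\ell(h)\,\E n(h)\le2D^2\eps Mh .
\]
Take $\eps=D^{-1}\sqrt{h/M}$ and add the five bounds. Since $\delta<1$ implies $D^2h/M\le D\sqrt{h/M}$, the sum is at most $\delta Mh$.

\emph{Step 4: conclusion.} Let $\eta=\delta^{1/3}$. By \eqref{sandwich}, Lemma \ref{renewal} and the Cauchy--Schwarz inequality,
\begin{align*}
\E\{J_s(h)-n_s\}&\le U(h)-U(\lceil(1-\eta)h\rceil)+\E[J_s(h)\one\{B_s>\eta h\}]\\
&\le U(h)\left\{\eta+\sqrt{2\PP(B_s>\eta h)}\right\}.
\end{align*}
By Step 3 and the inequalities of Markov and Jensen, the sum over $s$ is at most $(\eta+\sqrt{2\delta/\eta})MU(h)\le3\delta^{1/3}MU(h)$. The $J_s(h)$ are independent with variance at most $U(h)^2$, so $\E|\sum_sJ_s(h)-MU(h)|\le\sqrt M\,U(h)$. Adding the two bounds completes the proof. $\hfill\square$

\medskip
We can now state the main result. The effective sample size is $n^*=M\sum_kU(h_k)$, and Lemma \ref{renewal} gives
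\begin{equation}\label{nstar}
MT/\ell(T_0)\le n^*\le4MT/\ell(T_0).
\end{equation}

\begin{theorem}\label{main}
Consider Model 1 or 2 under \eqref{D}, with arbitrary $T\ge T_0$.
\begin{enumerate}
\item[(a)] If $T_0=o(M)$, then $n/n^*\to1$ in $L^1$, and $\sqrt{n^*}(\hat\mu-\mu)$ converges in distribution to $\mathcal N(0,\mu(1-\mu))$.
\item[(b)] If $T_0=O(M)$ or $\E(1-W)^{-1}<\infty$, then $\hat\mu-\mu=O_p(r_N)$, with $r_N$ as in \eqref{rate}. If moreover $\sigma>0$, every attainable rate $r_N'$ satisfies $r_N=O(r'_N)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof:} (a) Sum Lemma \ref{count} over the windows, and let $N\to\infty$ and then $D\to\infty$. This gives $\E|n/n^*-1|\to0$. Kolmogorov's maximal inequality then gives $S_n-S_{\lfloor n^*\rfloor}=o_p(\sqrt{n^*})$. Since $\hat\mu-\mu=S_n/n$, the central limit theorem applies.

(b) By Theorem \ref{universal}, it suffices to show that $n$ has exact order $r_N^{-2}\asymp\min\{MT/\ell(T_0),N^2m\}$ in probability. The upper bound follows from $\E n\le n^*$ and $n\le(m+1)N^2$. For the lower bound, part (a) and passage to subsequences allow us to assume that $T_0\ge cM$ for some $c>0$.

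Suppose first that $W(\{1\})>0$. Then $\ell(T_0)\ge T_0W(\{1\})$, so $MT/\ell(T_0)=O(Mm)$. If $\rho(D)\le1/4$, every graph occupies at least $M/(2D)$ dyads. Hence $n\ge Mm/(2D)$, as required.

Otherwise $\ell(h)/h\to0$ as $h\to\infty$. Take $h=\lfloor\eps M\rfloor$ with $\eps<c$. Given $\alpha>0$, choose $D$ and then $\eps$ so that $M^{-1/2}+3\delta^{1/3}\le\alpha/2$ for large $N$. Apply Lemma \ref{count} to the $m$ complete windows. By Markov's inequality, with probability at least $1-\alpha$,
\[
n\ge\tfrac12\,mMU(h)\ge\frac{mMh}{2\ell(T_0)}.
\]
The right side has order $MT/\ell(T_0)$ if $T_0=O(M)$. It has order $N^2m$ if $\sup_t\ell(t)=\E(1-W)^{-1}$ is finite. $\hfill\square$

\medskip
\noindent\textit{Remark:} The estimator $\bar Z$ averages $m$ uncorrelated terms, each a mean of $M$ nonnegatively correlated Bernoulli($\mu$) variables. Its variance is therefore at least $\mu(1-\mu)/(Mm)$. The asymptotic variance in (a) is smaller by a factor of at least $U(T_0)$. Unlike $\bar Z$, the ratio $\hat\mu$ need not be exactly unbiased. Its limit law is centered, however, and $\{\hat\mu(1-\hat\mu)/n\}^{1/2}$ is a valid standard error in (a).

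\medskip
Some particular laws show the size of the gain.
\begin{itemize}
\item For $W=\mathrm{Beta}(a,b)$ we have $\mu_j\asymp j^{-b}$. Suppose that the probabilities are never redrawn and $2\le T=O(M)$. The optimal rate is $(MT)^{-1/2}$ for $b>1$, $(MT/\log T)^{-1/2}$ for $b=1$, and $(MT^b)^{-1/2}$ for $b<1$. For $b>1$ and longer records, it levels off at $1/N$.
\item The simulations in \cite{le} use $\mathrm{Beta}(1,4)$ with $T_0=2$, for which $U(2)=1.8$. Their data analysis fits $\mathrm{Beta}(0.975,1.074)$ to a record of three steps, for which $U(3)\approx1.97$.
\item If $W$ has an atom at $1$, then $U$ is bounded, and the order $(Mm)^{-1/2}$ cannot be improved.
\end{itemize}

The estimator $\hat\mu$ ignores all later trials of each dyad. We next show that this costs nothing, even in the constant. For bounded $g$ with $\E g(W)=0$, let $\PP_{v,g}$ be the law of the data under $(1+vg/\sqrt{n^*})W$, and let $\mu_{v,g}$ be the mean of that distribution.

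\begin{theorem}\label{efficient}
Consider Model 2 under \eqref{D}, with $T_0=o(M)$ and $W$ not purely atomic. For every estimator $\tilde\mu$ and every $x>0$,
\[
\sup_{g}\ \sup_{A>0}\ \liminf_{N\to\infty}\ \sup_{|v|\le A}\PP_{v,g}\left(\sqrt{n^*}\,|\tilde\mu-\mu_{v,g}|>x\right)\ge\PP\big(|\mathcal N(0,\mu(1-\mu))|>x\big),
\]
and equality holds for $\hat\mu$.
\end{theorem}

\noindent\textit{Proof:} Let $\mathcal R$ index the primary spells whose dyad has a secondary spell in the same window. We first show that $\E|\mathcal R|=o(n^*)$. Fix $D$ and $\eps$, consider a window of length $h$, and use the notation of Lemma \ref{count}. At most $2M\rho(D)+2Dh/\eps$ stubs belong to a node that is not light or that has a saturated stub. The number of primary spells using any given stub has second moment at most $2U(h)^2$, as one sees by giving that stub its own list. By Cauchy--Schwarz, the expected number of primary spells touching these nodes is at most
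\[
2U(h)\sqrt{M\{2M\rho(D)+2Dh/\eps\}}.
\]
Every other member of $\mathcal R$ has a secondary spell of kind (ii), (iii) or (v). The expected number of those is at most $3D^2T_0/(1-\mu)+2D^2h+D^2\eps MU(h)$. Divide both bounds by $MU(h)$, and let $N\to\infty$, $\eps\to0$ and $D\to\infty$ in this order. The claim follows.

Now enlarge the data, which can only help an estimator. Disclose $L_k$ when the $k$th primary spell starts, and disclose $P_k$ if and when a secondary spell starts on its dyad in that window. Until then $P_k$ is not needed, so it can be drawn at that moment from its conditional law given $L_k$. Put $\theta=v/\sqrt{n^*}$ and $\gamma(L)=\E\{g(P)\mid L\}$. All other ingredients have conditional laws free of $W$, so the likelihood ratio is exactly
\[
\prod_{k\le n}\{1+\theta\gamma(L_k)\}\ \prod_{k\in\mathcal R}\frac{1+\theta g(P_k)}{1+\theta\gamma(L_k)}.
\]
The logarithm of the second product is $\theta\sum_{k\in\mathcal R}\{g(P_k)-\gamma(L_k)\}+O(\theta^2|\mathcal R|)$. In order of disclosure the summands are bounded martingale differences, so this logarithm is $o_p(1)$. Since $n/n^*\to1$, the log likelihood ratio equals
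\[
\frac v{\sqrt{n^*}}\sum_{k\le n^*}\gamma(L_k)-\frac{v^2}2I_g+o_p(1),\qquad I_g=\E\gamma(L)^2 .
\]
The experiment is thus locally asymptotically normal. With $\psi(L)=\one\{L>1\}-\mu$, we also have $\sqrt{n^*}(\mu_{v,g}-\mu)=vc_g$, where $c_g=\E\psi(L)\gamma(L)$. Under these two conditions, and if $I_g>0$, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{vdvw} bounds the risk for this $g$ below by $\PP(|\mathcal N(0,c_g^2/I_g)|>x)$.

We have $\sup_gc_g^2/I_g=\E\psi(L)^2=\mu(1-\mu)$ if the functions $\gamma$ are dense among centered square-integrable functions of $L$. This follows by a completeness argument as in \cite{tierney}. Let a centered $\varphi$ be orthogonal to every $\gamma$. Then $\E\{\varphi(L)\mid P\}=0$ almost surely, so $\sum_{j\ge1}\varphi(j)p^{j-1}$ converges absolutely and vanishes for uncountably many $p\in(0,1)$. Hence $\varphi(j)=0$ for all finite $j$, and centering gives $\varphi(L)=0$ almost surely.

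Finally, the expansion holds along any bounded sequence $v_N$ and implies contiguity. Thus $n/n^*\to1$ in probability under $\PP_{v_N,g}$. The proof of Theorem \ref{main}(a), with Lindeberg's theorem, gives the same normal limit for $\sqrt{n^*}(\hat\mu-\mu_{v_N,g})$. This proves equality. $\hfill\square$

\medskip
\noindent\textbf{Model 3:} Here the trials of edges sharing a node are dependent. Before the first step of each complete window, select by a fixed rule a maximal set of node-disjoint edges that are not loops. Let $\hat\nu$ be the fraction of all selected edges that survive that step.

\begin{theorem}\label{node}
In Model 3 under \eqref{D}, $\sqrt{\hat\nu}-\mu=O_p((Nm)^{-1/2})$ for arbitrary $T$ and $T_0$. If $\sigma>0$, no rate $o((Nm)^{-1/2})$ is attainable.
\end{theorem}

\noindent\textit{Proof:} Given the past, the selected trials of a window are independent Bernoulli($\mu^2$) variables. Together they form an initial segment of an i.i.d.\ sequence. By the proof of \eqref{upper}, it suffices to show that at least a constant multiple of $Mm$ edges are selected with probability tending to one.

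Given the graph and the $p_i$, the expected number of survivors of any step is at most $\frac12\sum_id_ip_i^2$, because $p_ip_j\le(p_i^2+p_j^2)/2$. Since $\max_i d_i=o(M)$, Chebyshev's inequality shows that the starting graph of a window has at least $(1-\mu_2)M-o_p(M)$ newly matched edges, uniformly over windows. At most $2M\rho(D)$ of them are heavy, and at most $D$ in expectation are light loops. For a large fixed $D$, the graph therefore has at least $(1-\mu_2)M/2$ light edges that are not loops, with probability tending to one. Each of these meets a selected edge at a light node, so at least $(1-\mu_2)M/(4D)$ edges are selected. By Markov's inequality, this happens in at least half of the windows with probability tending to one.

The whole process uses at most $k=N(m+1)$ draws from $W$. The proof of \eqref{lower} therefore applies with $\PP_W(n\le k)$ replaced by $1$, which gives the lower bound. $\hfill\square$

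\section{Estimation of the Time Window}

Let $Z_t$ be the fraction of edges of $G_{t-1}$ that survive step $t$, and let $V_t$ be the fraction that survive both steps $t$ and $t+1$. Within a window, survivors of one step are unusually likely to survive the next. A redraw removes this advantage. We therefore set
\[
\hat T_0=\min\left\{1\le t<T:\ V_t\le\tfrac12\big(Z_1+\sqrt{V_1}\big)Z_t\right\},
\]
with $\hat T_0=T$ if there is no such $t$.

\begin{theorem}\label{window}
Assume \eqref{D}, $\sigma>0$ and $T_0\ge2$. In Model 2, and in Model 3 with $W(\{1\})=0$, we have $\PP(\hat T_0\ne T_0)\le CT_0\exp(-cM)$, where $C,c>0$ depend only on $W$ and $\rho$. Hence, if $\log T_0=o(M)$, Theorems \ref{main}--\ref{node} remain true when the estimators use $\hat T_0$.
\end{theorem}

\noindent\textit{Proof:} Call an event \emph{likely} if its failure probability has a bound of the stated form. We may assume that $M$ is large. Let $p_e$ denote the probabilities of the first window. For a function $\phi$ on dyads, let $\langle\phi\rangle_t$ be its average over the edges of $G_t$, with $\langle\phi\rangle_t=0$ for $t<0$. Put $\nu_j=\mu_j$ in Model 2 and $\nu_j=\mu_j^2$ in Model 3, so that $\sqrt{\nu_2}>\nu_1$. We claim that for every $\eta>0$ it is likely that, for all $0\le t\le T_0$,
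\begin{equation}\label{claim}
\langle p^2\rangle_t\ge\nu_2-\eta,\quad\text{and in Model 3 the graph $G_t$ has at most $\eta M$ loops.}
\end{equation}

Fix an integer $K\ge1$ and $\eps>0$, and choose $D$ with $\rho(D)\le\eps$. Let $\phi_k(e)=p_e^k\phi_0(e)$ for $k\le K$, where $\phi_0(ij)$ is one of
\[
p_{ij}^2-\mu_2\ \ \text{(Model 2)},\qquad(p_i^2-\mu_2)(p_j^2-\mu_2)\ \ \text{(Model 3)},\qquad-\one\{i=j\}\ \ \text{(Model 3)}.
\]
Given the probabilities, the sum of $\phi_k$ over a uniform matching of a set $F$ of $f$ stubs has mean $(f-1)^{-1}\sum_{\{a,b\}\subset F}\phi_k(ab)$, where $ab$ is the dyad of the two stubs. We check that it is likely that this mean is at least $-3\eps M$ for all $F$ simultaneously.

For the second choice, $\phi_k(ab)=x_ax_b$ with $|x_a|\le1$. Since $2\sum_{\{a,b\}}x_ax_b\ge-\sum_ax_a^2$, the mean is at least $-1$. For the third choice it is at least $-2\eps M-D$. For the first, heavy pairs contribute at least $-2\eps M$. Light pairs contribute $(f-1)^{-1}\sum_ec_e\phi_k(e)$, where $0\le c_e\le D^2$ and $\sum_e c_e\le(f-1)^2$. The terms are independent, with $\E\phi_k(e)=\mu_{k+2}-\mu_k\mu_2\ge0$. By Hoeffding's inequality this contribution is below $-\eps M$ with probability at most $\exp\{-\eps^2M^2/(2D^2)\}$. A union bound over the at most $4^M$ sets $F$ completes the check.

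If a function of a uniform matching on $f$ points changes by at most $4$ when two pairs are switched, it deviates from its mean by $x$ or more with probability at most $2\exp\{-x^2/(16f)\}$ \cite[Theorem 2.19]{wormald}. This applies to the sum of $\phi_k$ over new edges, including those of $G_0$. The sum over the survivors of step $t$ has conditional mean $M\langle\phi_{k+1}\rangle_{t-1}$, and Hoeffding's inequality applies to it. Hence it is likely that $\langle\phi_k\rangle_t\ge\langle\phi_{k+1}\rangle_{t-1}-5\eps$ for all $k<K$ and $t\le T_0$. Iterating,
\[
\langle\phi_0\rangle_t\ge\langle\phi_K\rangle_{t-K}-5K\eps .
\]
For the first two choices $\phi_K\ge-\mu_2^{K/2}$, because a negative value requires a draw below $\sqrt{\mu_2}$. In Model 3, let $a_j=(2M)^{-1}\sum_id_ip_i^j$. Hoeffding's inequality on the light nodes makes it likely that $|a_j-\mu_j|\le2\eps$ for $j\le2K$. The second choice satisfies $\langle p^2\rangle_t=\langle\phi_0\rangle_t+\mu_2^2+2\mu_2(a_2-\mu_2)$. The third satisfies $\langle\phi_K\rangle_{t-K}\ge-a_{2K}$, and $\mu_{2K}\to0$ because $W(\{1\})=0$. Taking $K$ large and then $\eps$ small proves \eqref{claim}.

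For $t<T_0$, condition on $G_{t-1}$ and the probabilities, and put $y=\langle p^2\rangle_{t-1}$. Then $V_t$ has mean $y$ and $Z_t$ has mean in $[y,\sqrt y]$. The statement about $Z_t$ also holds at $t=T_0$. By \eqref{claim} and Hoeffding's inequality, it is likely that
\[
V_t/Z_t\ge\sqrt{\nu_2}-O(\eta)\quad\text{for all }t<T_0,\qquad Z_{T_0}\ge\nu_2-2\eta .
\]
The graph $G_0$ is independent of the first draws, and the survivors of step $T_0$ are independent of the second draws. Each draw affects at most $D$ light edges, and each edge involves at most two draws. Apply the bounded differences inequality to the light edges, using \eqref{claim} to discard loops in Model 3. It is then likely that $Z_1=\nu_1+O(\eta)$, $V_1=\nu_2+O(\eta)$ and, if $T_0<T$, $V_{T_0}/Z_{T_0}=\nu_1+O(\eta)$. For small $\eta$, the threshold $(Z_1+\sqrt{V_1})/2$ separates the ratio at $T_0$ from all earlier ones, so $\hat T_0=T_0$. The assertion about Theorem \ref{efficient} follows by contiguity. $\hfill\square$

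\medskip
\noindent\textit{Remark:} When $T\ge2$, the excluded cases $T_0=1$ and $\sigma=0$ can be recognized first. Compute $V_1-Z_1^2$ on a maximal set of node-disjoint edges of $G_0$ that are not loops. These edges behave independently, and their number has order $M$, as in Theorem \ref{node}. The statistic is $O_p(M^{-1/2})$ in the excluded cases and tends to $\nu_2-\nu_1^2>0$ otherwise. It suffices to set $\hat T_0=1$ when it is below $M^{-1/4}$.

\section{Inference from Snapshots}

Proximity data usually record $G_0,\dots,G_T$ but not the trials. If $r\ge1$ edges break, each is restored by its own two stubs with probability $1/(2r-1)$. In Model 1, computing $\bar Z$ from the overlap of consecutive graphs therefore introduces a bias of at least $(1-\mu^M)/(2M)$, which dominates $(MT)^{-1/2}$ once $T\gg M$. We remove this bias by inverse probability weighting \cite{horvitz}.

Suppose that all degrees are at most a constant $\Delta$, and put $\kappa=\lceil\log^2(MT)\rceil$. Let $\mathcal E_t$ consist of the dyads that start their primary spell at step $t$ and carry exactly one edge in $G_{t-1}$. If there are fewer than $\kappa$ of them, set $\mathcal E_t=\emptyset$ instead. This set is determined by $G_0,\dots,G_{t-1}$.

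For $e\in\mathcal E_t$, let $\mathcal O_e$ be the set of other dyads occupied in $G_{t-1}$. Remove from $G_t$ all edges on $\mathcal O_e$, and let $q_e$ be the number of edges left. Match their $2q_e$ stubs uniformly, subject to avoiding $\mathcal O_e$, and let $\pi_e$ be the probability that this matching also avoids $e$. If $q_e<4\Delta^2$, set $\pi_e=1$ instead. The number $\pi_e$ is a known function of $G_{t-1}$ and $G_t$. With $n'=\sum_t|\mathcal E_t|$, define
\[
\check\mu=1-\frac1{n'}\sum_{t=1}^T\sum_{e\in\mathcal E_t}\frac{\one\{e\notin G_t\}}{\pi_e},
\]
with an arbitrary value if $n'=0$.

\begin{theorem}\label{snapshot}
Consider Model 1 or 2 with bounded degrees. If $T_0=o(M)$ and $\ell(T_0)\log^2(MT)=o(M)$, then $\sqrt{n^*}(\check\mu-\mu)$ converges in distribution to $\mathcal N(0,\mu(1-\mu))$.
\end{theorem}

\noindent\textit{Proof:} By \eqref{parallel} and \eqref{surplus} with $D=\Delta$, we have $\E(n-n')\le\kappa T+O(T)$, which is $o(n^*)$ by \eqref{nstar}. Let $\mathcal F_{t-1}$ be generated by the matchings and trials before step $t$. Given $\mathcal F_{t-1}$, the trials $\xi_e$ of the dyads in $\mathcal E_t$ are independent Bernoulli($\mu$) variables. As in Theorem \ref{main}(a), their overall average has the asserted limit. It remains to prove that $\sum_tA_t=o_p(\sqrt{n^*})$, where
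\[
A_t=\sum_{e\in\mathcal E_t}\left(\frac{\one\{e\notin G_t\}}{\pi_e}-(1-\xi_e)\right).
\]
Only broken edges contribute to $A_t$.

We first bound the weights. Let $q_e\ge4\Delta^2$, and take a matching that avoids $\mathcal O_e$ and contains a given pair $ab$. Choose another stub $c$, with partner $c'$, and replace $ab,cc'$ by $ac,bc'$. Each stub has at most $\Delta^2$ forbidden partners, so at least $2q_e-2-2\Delta^2\ge q_e$ choices still avoid $\mathcal O_e$. The result determines both the original matching and $c$. Hence $ab$ has probability at most $1/q_e$. It follows that $\pi_e\ge1-\Delta^2/q_e$ and $1/\pi_e-1\le2\Delta^2/q_e$.

Now condition on $\mathcal F_{t-1}$ and on all trials of step $t$. Suppose that $r$ edges break, and let $H_t$ count the new edges on dyads occupied in $G_{t-1}$. At most $r\Delta^2$ pairs of free stubs lie on such dyads. For $k\le r$ we have $(2r-1)(2r-3)\cdots(2r-2k+1)\ge r!/(r-k)!\ge(r/3)^k$. Therefore
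\begin{equation}\label{hidden}
\E\binom{H_t}k\le\frac{(3\Delta^2)^k}{k!},\qquad\E\,2^{H_t}\le\exp(3\Delta^2).
\end{equation}
A broken $e\in\mathcal E_t$ has $q_e\ge r-H_t$. The bound on the weights thus gives $-H_t\le A_t\le2\Delta^2(1+H_t)$, and so $\E A_t^2=O(1)$.

For a broken $e$, condition further on the new stub pairs lying on $\mathcal O_e$. All survivors lie on $\mathcal O_e$, so the remaining free stubs are exactly the $2q_e$ stubs in the definition of $\pi_e$. They are matched uniformly subject to avoiding $\mathcal O_e$. The term of $e$ in $A_t$ therefore has conditional mean zero if $q_e\ge4\Delta^2$, and it lies in $[-1,0]$ otherwise. By \eqref{hidden}, the latter case has probability at most $C2^{-r}$ given the trials. When $\mathcal E_t$ is nonempty, $r$ dominates a $\mathrm{Bin}(\kappa,1-\mu)$ variable given $\mathcal F_{t-1}$. Hence
\[
\sum_t|\E(A_t\mid\mathcal F_{t-1})|\le CMT\left(\frac{1+\mu}2\right)^{\kappa}\longrightarrow0 .
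\]
The martingale $\sum_t\{A_t-\E(A_t\mid\mathcal F_{t-1})\}$ has variance $O(T)=o(n^*)$, which completes the proof. $\hfill\square$

\medskip
\noindent\textit{Remark:} In Model 1 we have $n^*=MT$, so snapshots give the binomial limit law whenever $\log T=o(\sqrt M)$. The window can also be estimated from snapshots. Replacing survival by the overlap of consecutive multigraphs changes $Z_t$ and $V_t$ by at most $(H_t+H_{t+1})/M$. By \eqref{hidden}, the proof of Theorem \ref{window} is unaffected.

\section{Discussion and Conclusion}

With heterogeneous edge-level persistence, the information in a TCM record is measured by the number of distinct dyads it reveals in each window. One trial per dyad and window is enough to reach the optimal rate. For $T_0=o(M)$ and a law $W$ that is not purely atomic, it also reaches the optimal constant. Longer observation therefore helps even when the probabilities are never redrawn, by an amount determined by the mass of $W$ near $1$. Under the conditions of Sections 3 and 4, this gain requires neither a known window nor observed trials.

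Several questions remain. When $T_0\gg M$ and the mean lifetime is infinite, Theorem \ref{universal} shows that $\hat\mu$ has the optimal rate, but we have no general formula for that rate. When $T_0$ has order $M$ or more, we have not determined the efficient constant. We have also not studied how to compute the weights $\pi_e$ quickly, which would matter for applications to large proximity networks.

\end{document}
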